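# Blocking Contracts under Resource-Regional Caps: A Square-Root Law When Seats Are Plentiful

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few blocking contracts a matching can have under resource-regional caps, a model of college admissions with shared resources such as dormitories. Suppose that students list $L$ contracts on average and that no college receives more than $\rho$ applications per seat. Polynomial-time transfers then turn any direct-envy stable matching into one with at most $4\sqrt L+2\rho$ blocking contracts per student, and make no student worse off. For $L\ge2$ and $1\le\rho\le L$, this is worst-case optimal up to a constant factor.

We then consider symmetric random markets with independent priorities, large colleges, spare seats and one scarce dormitory. Students rank on average $\ell\to\infty$ contracts with a room above every option without one. With high probability, the minimum number of blocking contracts per student is $\Theta(\sqrt\ell)$, while every direct-envy-free matching and every non-wasteful matching has $\Omega(\ell)$. In these markets, all six mechanisms originally proposed for the model miss the optimum by an unbounded factor. When the ratio of seats to students tends to infinity, we determine the leading constant of the optimum.

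## 1 Introduction

This paper asks how much instability is unavoidable when colleges share dormitories. We work with the resource-regional caps (RRC) of Garrido-Lucero, Sokolov, Loiseau and Mauras (2025), hereafter GSLM. Each admitted student receives a seat and at most one unit of a resource, which is drawn from a stock common to a region of colleges.

Stable matchings need not exist under RRC. GSLM introduce three weaker notions, each of which rules out either all *direct envy* or all *waste*. They design six mechanisms, compare them in simulations by counting blocking contracts, and recommend a direct-envy stable one. This comparison has no benchmark. *How small can the count be, and can a matching that rules out one kind of blocking come close?*

In the random markets that we study, it cannot. Suppose that rooms are scarce and that each student would take one at any of $\ell$ colleges. Let each college house only students from the top fraction $p$ of its ranking. A housed student then skips about $1/p$ colleges to which she would like to carry her room, which is waste. An unhoused student outranks a housed one at about $p\ell$ colleges, which is direct envy. Removing envy pushes $p$ down to order $1/\ell$, and removing waste pushes it up to order $1$. The total is smallest when $p$ has order $1/\sqrt\ell$.

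We prove four results.

1. *Greedy Transfers* (GT) leaves at most $4\sqrt L+2\rho$ blocking contracts per student in any RRC market. Here $L$ is the average list length and $\rho$ is the largest number of applications per seat. For $L\geq 2$ and $1\le\rho\le L$, both terms are necessary (Theorem 1 and Corollary 2).
2. *Shortlist Serial Dictatorship* (SSD) is strategy-proof and needs no assumption on quotas. It requires that priorities depend monotonically on a common ranking and on independent scores, both known to the mechanism. If students list at most $\bar L$ contracts, and at most $\Delta$ per college, it leaves each student at most $2\sqrt{\Delta\bar L}$ blocking contracts in expectation (Theorem 2).
3. In symmetric random markets with independent priorities, large colleges, spare seats and one scarce dormitory, the trade-off above constrains *every* matching. The optimum per student has order $\sqrt\ell$, while ruling out direct envy or waste costs at least order $\ell$ (Theorem 3).
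4. With one dormitory, quotas that never bind and the same $\ell$ for all students, we find the exact asymptotic worst case. Random markets attain it (Theorem 4).

Section 2 recalls the model and Section 3 the stability notions. Section 4 presents the two mechanisms. Section 5 gives the lower bounds and sharp constants, and Section 6 concludes. Appendix A contains the proofs, and Appendix B discusses related literature.

## 2 Model

There are $n$ **students**, a set $\mathcal C$ of $k$ **colleges**, and a finite set of **resources**. College $c$ has a **quota** of $q_c\ge1$ seats and a strict priority order $\succ_c$ over students. Resource $r$ has $q_r$ units, which can be used in its **region** $C_r\subseteq\mathcal C$. Regions may overlap. There is also an **empty resource** $r_0$, which is unlimited and can be used everywhere.

A **bundle** is a pair $(c,r)$ with $c\in C_r$. A **contract** $(s,c,r)$ assigns a bundle to student $s$. Each student has a strict order $\succ_s$ over the bundles and the outside option $\emptyset$. Her **list** consists of the bundles that she prefers to $\emptyset$.

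Let $a_e$ be the number of students who list bundle $e$, and let $a_c$ be the sum of $a_e$ over the bundles of college $c$. We write
$$M=\sum_e a_e,\qquad L=\frac Mn,\qquad \rho=\max_c\frac{a_c}{q_c}.$$
Thus $L$ is the **average list length**, and $\rho$ is the largest number of **applications per seat**.

## 3 Matching and Stability

A **matching** $\mu$ gives each student $s$ an outcome $\mu_s$, which is a listed bundle or $\emptyset$, and respects all quotas $q_c$ and $q_r$. All our matchings are therefore feasible and individually rational. A **holder** is a student who receives a non-empty resource. A bundle $(c,r)$ is **available** if $c$ has a vacant seat and $r$ is not exhausted.

### 3.1 Blocking Contracts

Definitions 1 and 2 are due to GSLM.

**Definition 1.** Suppose that $(c,r)\succ_s\mu_s$.

- The contract $(s,c,r)$ **waste-blocks** $\mu$ if moving $s$ to $(c,r)$ respects the quotas. It **seat-blocks** $\mu$ if, in addition, $s$ is not already at $c$.
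- It **envy-blocks** $\mu$ through $(s',c,r')\in\mu$ if $s\succ_cs'$ and the move respects the quotas once $s'$ is removed. The envy is **direct** if $r\in\{r',r_0\}$.

A matching is **non-wasteful**, **seat-efficient** or **direct-envy-free** if it has no blocking contract of the corresponding kind.

Let $B(\mu)$ be the number of contracts that waste-block or envy-block $\mu$, and let $B^*$ be its minimum over all matchings. A matching is **stable** if $B(\mu)=0$. The definition immediately gives the following fact.

**Observation 1.** If $(s,c,r)$ blocks $\mu$ and $r$ is exhausted, then $s$ holds $r$, or $s$ outranks at $c$ a student assigned to $(c,r)$.

**Example 1** (after Kamada and Kojima, 2017). Two colleges with two seats each share one unit of $r$. Student $s_1$ lists $(c_1,r),(c_2,r)$ in this order, and $s_2$ lists them in the opposite order. College $c_1$ prefers $s_2$, and $c_2$ prefers $s_1$. A student placed at her first choice is directly envied. A student placed at her second choice seat-blocks, and the empty matching is wasteful. Hence $B^*\ge1$, with $L=2$ and $\rho=1$.

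### 3.2 Direct-Envy Stable Matchings

**Definition 2.** A waste-blocking contract $(s,c,r)$ is **dominated** if some contract $(s',c,r')$ neither waste-blocks nor direct-envy-blocks $\mu$, but direct-envy-blocks once $s$ moves to $(c,r)$. A matching is **direct-envy stable** if it is direct-envy-free and all its waste-blocking contracts are dominated.

We only need a weaker property. Call $\mu$ a **base matching** if it is direct-envy-free and no student prefers an available bundle to her outcome.

**Proposition 1.** *Every direct-envy stable matching is a base matching. A base matching exists in every market and can be found in polynomial time.*

GSLM's three direct-envy stable mechanisms (IRC, IMC and IDC) and their uniform-cutoff mechanism (IUC) return direct-envy-free matchings. Their two serial dictatorships (RSD and CSD) return non-wasteful matchings. Our lower bounds use no other property of these mechanisms.

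## 4 Mechanisms

### 4.1 Greedy Transfers

Letting a holder carry her unit to a better college reduces waste, but may create direct envy at her new bundle $e$. At most $a_e$ contracts can block at $e$, however many students move there. GT therefore concentrates the moves on few bundles.

**Greedy Transfers (GT).** Start from a base matching $\mu$, with all holders *active*. Let $J$ denote the set of colleges that have been full at some point so far. The *wishes* of an active holder $s$ of resource $r$ are the bundles $(c,r)\succ_s\mu_s$ with $c\notin J$, in her order of preference.

While there are $u\ge1$ active students, put $b=\lceil\sqrt{M/u}\,\rceil$ and do the following.

1. If some active student has fewer than $b$ wishes, deactivate her.
2. Otherwise, let $T_e$ be the set of active students who have $e$ among their first $b$ wishes. *Open* a listed bundle $e$ that maximizes $|T_e|/a_e$. Move the students of $T_e$ to $e$ one at a time, deactivating each, until all have moved or the college is full.

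**Theorem 1.** *Let $\mu$ be a base matching with $Q$ holders in any RRC market. GT runs in polynomial time and returns a matching $\nu$ that every student weakly prefers to $\mu$, with*
$$B(\nu)\le4\sqrt{MQ}+\rho(n+Q)\le n\bigl(4\sqrt L+2\rho\bigr).$$

The bound does not depend on the number of resources or on how their regions overlap.

### 4.2 Shortlist Serial Dictatorship

The term $\rho$ disappears when priorities have a random component. Fix the students' preferences and a *merit order* of the students. Draw independent **scores** $U_{sc}$ uniformly from $[0,1]$, where a lower score is better.

**Definition 3.** Priorities are **score-monotone** if $s\succ_cs'$ whenever $s$ precedes $s'$ in the merit order and $U_{sc}<U_{s'c}$.

This covers fully aligned priorities, independent uniform priorities, and priorities given by positively weighted sums of merit rank and score.

**Shortlist Serial Dictatorship (SSD).** Fix $p\in(0,1]$. College $c$ *shortlists* $s$ if $U_{sc}\le p$. In merit order, each student takes her best available listed bundle among the colleges that shortlist her, if there is one.

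SSD uses the merit order and the scores. For independent uniform priorities, any fixed merit order works, and scores can be generated by assigning sorted uniform draws along each college's ranking.

**Theorem 2.** *For fixed $p$, SSD is strategy-proof for students. Suppose that priorities are score-monotone and that every list has at most $\bar L$ bundles, at most $\Delta\le\bar L$ of them at any one college. With $p=\sqrt{\Delta/\bar L}$, the expected number of blocking contracts of each student is at most $2\sqrt{\Delta\bar L}$, for all quotas and regions.*

## 5 Impossibility Results and Sharp Constants

In this section there is one non-empty resource $r$, whose units we call **rooms**. The **depth** $\ell_s$ of student $s$ is the number of bundles with a room that she prefers to $\emptyset$ and to all bundles without a room. These are her $\ell_s$ best bundles.

### 5.1 Random Markets

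**Definition 4.** A sequence of **symmetric random markets**, with $n\to\infty$, satisfies the following conditions.

- *Rooms are scarce:* $C_r=\mathcal C$ and $q_r/n\to\alpha\in(0,1)$.
- *There are spare seats:* all colleges have the same quota $q$, and $n/(kq)\to\beta\in[0,1)$.
- *Colleges are large:* $k\log n=o(n)$.
- *There is no alignment:* priorities are independent and uniform. Preferences are i.i.d. and independent of the priorities, and their law is invariant under relabeling the colleges.
- *Depths grow:* $\ell:=\mathbb E\ell_s\to\infty$, and $\ell_s/\ell$ converges in distribution to an almost surely positive variable $\Lambda$ with mean $1$.

Let $X$ be exponential with mean $1$ and independent of $\Lambda$. Define
$$\gamma=\inf_\varphi\ \mathbb E[X\varphi]\cdot\mathbb E[\Lambda(1-\varphi)],$$
where $\varphi=\varphi(X,\Lambda)$ ranges over the measurable $[0,1]$-valued functions with mean $\alpha$. We have $\gamma>0$, since $X$ and $\Lambda$ are almost surely positive and $0<\alpha<1$.

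If all depths equal $\ell$, the infimum is attained by the indicator of $X\le-\ln(1-\alpha)$. In that case $\gamma$ equals
$$\gamma_\alpha=(1-\alpha)\bigl(\alpha+(1-\alpha)\ln(1-\alpha)\bigr).$$

Let $D(\mu)$ count the direct-envy-blocking contracts of students without a room. Let $W(\mu)$ count the seat-blocking contracts of students with a room. Then $B\ge D+W\ge2\sqrt{DW}$.

**Theorem 3.** *Consider a sequence of symmetric random markets. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one:*

*(i) every matching $\mu$ with $B(\mu)<\delta n\ell$ satisfies*
$$D(\mu)\,W(\mu)\ge(1-\varepsilon)(1-\beta)\,\gamma\,n^2\ell;$$

*(ii) some matching has at most $(2+\varepsilon)\,n\sqrt{\gamma\ell}$ blocking contracts.*

Direct-envy-free matchings have $D=0$, and seat-efficient matchings have $W=0$. This gives the following corollary.

**Corollary 1.** *In symmetric random markets, with probability tending to one,*
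$$2\sqrt{(1-\beta)\gamma}-o(1)\ \le\ \frac{B^*}{n\sqrt\ell}\ \le\ 2\sqrt\gamma+o(1),$$
*and every direct-envy-free or seat-efficient matching has $\Omega(n\ell)$ blocking contracts. In particular, IRC, IMC, IDC, IUC, RSD and CSD all exceed $B^*$ by a factor $\Omega(\sqrt\ell)$.*

The two bounds on $B^*$ coincide when $\beta=0$.

**Example 2.** Take $\alpha=\beta=1/2$, as in GSLM's "Colleges Up, Resources Down" markets. Let each student list all $2k$ bundles in a uniformly random order subject to $(c,r)\succ_s(c,r_0)$. This is a version of their no-alignment model without erased contracts. Then
$$\Pr(\ell_s\ge j)=\prod_{i=0}^{j-1}\Bigl(1-\frac{i}{2k-i}\Bigr).$$
The product is at most $e^{-j(j-1)/(4k)}$, and it tends to $e^{-x^2/4}$ when $j\sim x\sqrt k$. So Definition 4 holds with $\ell\sim\sqrt{\pi k}$, provided that $k\to\infty$ and $k\log n=o(n)$. With high probability, the optimum is $\Theta(k^{1/4})$ per student and the six mechanisms give $\Omega(k^{1/2})$.

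### 5.2 Worst-Case Markets

When quotas never bind and depths are equal, no preferences or priorities are asymptotically worse than random ones.

**Theorem 4.** *For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is $\ell_0$ with the following property. Every market with one non-empty resource, $q_r=\alpha n$, all college quotas at least $n$, and all depths equal to some $\ell\ge\ell_0$ satisfies*
$$B^*\le\bigl(2\sqrt{\gamma_\alpha}+\varepsilon\bigr)\,n\sqrt\ell .$$

By Corollary 1 with $\beta=0$, the constant $2\sqrt{\gamma_\alpha}$ cannot be lowered. With small colleges and adversarial priorities, the square-root law fails.

**Proposition 2.** *For every $\varepsilon>0$ and all sufficiently large even $m$, there is a market with one non-empty resource and $n=L=\rho=m$ in which $B^*\ge(1/4-\varepsilon)m^2$.*

**Corollary 2.** *Let $L\ge2$ and $1\le\rho\le L$. Over all RRC markets with average list length at most $L$ and at most $\rho$ applications per seat, the supremum of $B^*/n$ is $\Theta(\sqrt L+\rho)$, with absolute constants. Hence GT is worst-case optimal up to a constant factor in this range.*

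## 6 Conclusion

We determined the order of the worst-case number of blocking contracts under RRC in terms of list length and applications per seat. In symmetric random markets with scarce rooms and spare seats, a near-optimal matching must tolerate both direct envy and waste.

These results do not contradict GSLM's simulations, which use ten colleges. They limit how far the resulting recommendation extends to long lists. They also weigh all blocking contracts equally. For a planner who must avoid direct envy, Corollary 1 measures the cost of that requirement.

Several questions remain open. Our bounds in random markets differ by the factor $\sqrt{1-\beta}$, and they do not cover markets without spare seats. We do not know the sharp worst-case constant for several resources, or whether a strategy-proof mechanism can attain the constant $2\sqrt\gamma$.

## Appendix A: Missing Proofs

### A.1 Mechanisms

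*Proof of Proposition 1.* Let $\mu$ be direct-envy stable, and suppose that $s$ prefers an available bundle $(c,r)$. Then $(s,c,r)$ waste-blocks, so it is dominated by some $(s',c,r')$. Moving $s$ harms nobody, so $(c,r')\succ_{s'}\mu_{s'}$. The new direct envy must be aimed at $(s,c,r)$, since otherwise it was already present under $\mu$. Hence $r'\in\{r,r_0\}$. But then $(c,r')$ is available under $\mu$, so $(s',c,r')$ waste-blocks $\mu$. This is a contradiction.

For existence, we use the cutoff-raising idea of Aziz et al. (2024) and GSLM. Start from the empty matching. While some student prefers an available bundle at some college $c$, take the student of highest priority at $c$ with this property. Move her to such a bundle $(c,r)$.

Anyone who directly envied her new contract would have higher priority and would prefer $(c,r)$ or $(c,r_0)$ to her own outcome. Both bundles were available, so there is no such student. The matching thus stays direct-envy-free. Each move improves one student and harms none, so there are at most $M$ moves. ∎

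*Proof of Theorem 1.* In Step 2 we have $\sum_e|T_e|=bu$ and $\sum_ea_e=M$. The opened bundle therefore satisfies
$$a_e\le\frac{M}{bu}\,|T_e|\le\sqrt{M/u}\;|T_e|.\tag{1}$$
In particular, $T_e$ is non-empty. The college of $e$ lies outside $J$ and so has a vacancy. Every iteration thus deactivates a student, and there are at most $Q$ iterations. Moves respect college quotas, benefit the movers, and never change the resource that a student holds.

Let $J$ now denote its final value. We divide the blocking contracts $(s,c,r)$ of $\nu$ into three classes.

*Class 1: $c\in J$.* Each college $c\in J$ had $q_c$ students at some point, and each of them started there or moved there. There are at most $Q$ moves, so $\sum_{c\in J}q_c\le n+Q$. This class has at most $\sum_{c\in J}a_c\le\rho(n+Q)$ contracts.

*Class 2: $c\notin J$ and $e=(c,r)$ was opened.* All of $T_e$ moved when $e$ was opened. By (1), charging $\sqrt{M/u}$ to each of these students pays for all blocking contracts at $e$.

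*Class 3: $c\notin J$ and $(c,r)$ was never opened.* We have $(c,r)\succ_s\nu_s\succeq_s\mu_s$, and $c$ has a vacancy under $\mu$. Since $\mu$ is a base matching, $r$ is exhausted under $\mu$, and hence under $\nu$. Everyone assigned to $(c,r)$ under $\nu$ was already there under $\mu$. As $\mu$ is direct-envy-free, $s$ outranks none of them. By Observation 1, $s$ holds $r$.

So $(c,r)$ was a wish of $s$ in the iteration that deactivated her. Either she had fewer than $b$ wishes, or $(c,r)$ precedes $\nu_s$, which was among her first $b$ wishes. She therefore has at most $b-1\le\sqrt{M/u}$ contracts in this class.

In total, each holder is charged at most $2\sqrt{M/u}$, where $u$ belongs to the iteration that deactivated her. For the $j$-th last student to be deactivated, $u\ge j$. Classes 2 and 3 thus contain at most $\sum_{j=1}^Q2\sqrt{M/j}\le4\sqrt{MQ}$ contracts. ∎

*Proof of Theorem 2.* Each student takes her best option from a set that her report cannot affect. Hence SSD is strategy-proof.

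Fix a student $s$. In expectation she lists at most $p\bar L$ bundles at colleges that shortlist her. Now let $(s,c,r)$ block, where $c$ does not shortlist $s$. We claim that $(c,r)$ was available at her turn.

Every student admitted to $c$ before that turn precedes $s$ and has a lower score at $c$, and so outranks her. If $c$ was already full, $s$ can neither waste-block nor envy-block there. If $r$ was already exhausted, then $s$ does not hold $r$ and all students assigned to $(c,r)$ outrank her, contrary to Observation 1. This proves the claim.

Condition on the scores of the earlier students. Order the colleges at which $s$ has an available listed bundle according to her best such bundle. She joins the first of them that shortlists her, if any. By the claim, her blocking contracts at colleges that do not shortlist her all lie at colleges skipped before that point. She skips at most $(1-p)/p$ colleges in expectation, and each contributes at most $\Delta$ contracts. Her expected total is at most $p\bar L+\Delta/p=2\sqrt{\Delta\bar L}$. ∎

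### A.2 Random Markets

Generate the priorities from independent uniform scores $U_{sc}$, with lower scores ranked higher. The *top colleges* of $s$ are the colleges of her $\ell_s$ best bundles, in her order.

For $\theta\in[0,1]^{\mathcal C}$, say that $s$ *passes* $c$ if $U_{sc}\le\theta_c$. For $V\subseteq\mathcal C$, define two counts:

- $Z_s(\theta)$ is the number of her top colleges that she passes.
- $Y_s(\theta,V)$ is the number of her top colleges that lie in $V$ and precede the first one that she passes. If she passes none, all her top colleges in $V$ are counted.

**Lemma 1.** *Let $\theta$ and $V$ be deterministic and depend on $n$, with $|V|/k\to v>0$. Put $p=\frac1k\sum_c\theta_c$.*

*(a) If $p\ell$ is bounded, then for every $\eta>0$ there is $\delta>0$ such that $\Pr(Y_s\le\delta\ell)\le\eta$ for large $n$.*

*(b) If $p\ell\to\infty$, then $Z_s/(p\ell)\to\Lambda$ in distribution.*

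*(c) If $p\ell\to\infty$ and $p\to0$, then $\bigl(pY_s,\,Z_s/(p\ell)\bigr)\to(vX,\Lambda)$ in distribution.*

*Proof.* Append the remaining colleges to her top colleges in uniformly random order. By symmetry, the resulting permutation is uniform and independent of $\ell_s$ and of her scores.

Let $\tau$ be the first position that she passes, with $\tau=\infty$ if there is none. Let $N(j)$ count the colleges of $V$ in the first $j$ positions. Then $\tau$ is independent of $\ell_s$, and
$$Y_s=N(\min\{\tau-1,\ell_s\}).$$
Since $N(j)$ is hypergeometric, $N(j)/j\to v$ in probability whenever $j\to\infty$.

(a) Take $j=\lfloor x\ell\rfloor$ with $x>0$ small. Then $\Pr(\tau\le j)\le xp\ell$ and $\limsup\Pr(\ell_s<j)\le\Pr(\Lambda\le x)$. Both bounds tend to zero with $x$. Outside these two events $Y_s\ge N(j)$, so $\delta=vx/2$ works.

(b) Each position is passed with probability $p$. Two distinct positions are both passed with probability
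$$\frac{(\sum_c\theta_c)^2-\sum_c\theta_c^2}{k(k-1)}\le p^2,$$
by the Cauchy–Schwarz inequality. Hence $\mathbb E(Z_s-p\ell_s)^2\le p\ell$, and $Z_s/(p\ell)-\ell_s/\ell\to0$ in probability.

(c) The total number $G$ of colleges that she passes has mean $pk\ge p\ell\to\infty$ and variance at most $pk$. So $G/(pk)\to1$ in probability. For fixed $x>0$ and $j=\lfloor x/p\rfloor=o(k)$,
$$\Pr(\tau>j\mid G)=\prod_{i=0}^{j-1}\Bigl(1-\frac G{k-i}\Bigr)^+\longrightarrow e^{-x}$$
in probability. Therefore $(p\tau,\ell_s/\ell)\to(X,\Lambda)$ in distribution. As $p\ell\to\infty$, it follows that $\Pr(\tau\le\ell_s)\to1$.

Finally, $pN(\lfloor x/p\rfloor)\to vx$ in probability. By monotonicity, this holds uniformly on bounded intervals of $x$. Thus $pY_s-vp\tau\to0$ in probability. Together with the estimate in (b), this proves (c). ∎

*Proof of Theorem 3(i).* A matching may adapt its cutoffs to the realized market, so we first make Lemma 1 uniform in $\theta$ and $V$.

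We use the inequality of Vapnik and Chervonenkis (1971). Suppose that a family of events cuts out at most $S$ subsets of any $2n$ points, and that $n\eta^2\ge2$. Then, except with probability $4Se^{-n\eta^2/8}$, the frequency of every event in an i.i.d. sample of size $n$ is within $\eta$ of its probability.

Our sample points are the students, each with her preferences and scores. The events are
$$\{Y_s(\theta,V)\le i,\ Z_s(\theta)\le j\},\qquad \theta\in[0,1]^{\mathcal C},\quad V\subseteq\mathcal C,\quad 0\le i,j\le k.$$
Each $\theta_c$ splits $2n$ students in at most $2n+1$ ways. Hence $S\le(2n+1)^k2^k(k+1)^2=e^{o(n)}$.

There are therefore numbers $\eta_n\to0$ and events $\mathcal E_n$, with probability tending to one, on which all these frequencies are within $\eta_n$ of their probabilities. We include in $\mathcal E_n$ that all scores are distinct and positive. Along any sequence of markets in $\mathcal E_n$, Lemma 1 then holds for a uniformly chosen student of the realized market. This remains true when $\theta$ and $V$ depend on that market.

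Suppose that, for every $\delta>0$, statement (i) fails on $\mathcal E_n$ for infinitely many $n$. Then there is a sequence of markets in $\mathcal E_n$, with matchings $\mu$, such that
$$B(\mu)=o(n\ell)\qquad\text{and}\qquad D(\mu)W(\mu)<(1-\varepsilon)(1-\beta)\gamma n^2\ell.\tag{2}$$

Let $V$ be the set of colleges with a vacancy. Let $\theta_c$ be the largest score at $c$ of a holder assigned to $c$, or $0$ if there is none. Let $p$ be the mean of $\theta$. At most $n/q$ colleges are full. Passing to a subsequence, we may assume that $|V|/k\to v\ge1-\beta$, that $p$ converges, and that $p\ell$ converges in $[0,\infty]$.

At least $(1-\alpha-o(1))n$ students have no room. If a room is unused, each of them has at least $Y_s(0,V)$ waste-blocking contracts. By Lemma 1(a) with zero cutoffs, this contradicts $B=o(n\ell)$ if it happens infinitely often. So there are exactly $q_r$ holders for large $n$.

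A student without a room directly envies a holder at every top college that she passes. A holder passes her own college, so she prefers a room at each college counted by $Y_s(\theta,V)$ to her own bundle. Each such college has a vacancy, and she can carry her room there. Consequently,
$$D\ge\sum_{s\text{ not a holder}}Z_s(\theta),\qquad W\ge\sum_{s\text{ a holder}}Y_s(\theta,V).\tag{3}$$
Both sums range over a positive fraction of the students.

If $p\ell$ is bounded, Lemma 1(a) gives $W=\Omega(n\ell)$. If $p$ has a positive limit, Lemma 1(b) gives $D=\Omega(n\ell)$. Both contradict (2), so $p\ell\to\infty$ and $p\to0$.

For a uniformly chosen student, consider the triple
$$\bigl(pY_s,\ Z_s/(p\ell),\ \mathbf 1\{s\text{ is a holder}\}\bigr).$$
By Lemma 1(c), its laws are tight. Along a further subsequence it converges in distribution to $(vX,\Lambda,\chi)$, where $\chi\in\{0,1\}$ has mean $\alpha$. Put $\varphi=\mathbb E[\chi\mid X,\Lambda]$. By (3) and Fatou's lemma for convergence in distribution,
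$$\liminf\frac{pW}{n}\ge v\,\mathbb E[X\varphi],\qquad\liminf\frac{D}{np\ell}\ge\mathbb E[\Lambda(1-\varphi)].$$
Multiplying gives $\liminf DW/(n^2\ell)\ge(1-\beta)\gamma$, which contradicts (2). ∎

*Proof of Theorem 3(ii).* In the definition of $\gamma$, we may restrict attention to continuous $\varphi$ with compact support in $(0,\infty)^2$. Indeed, such $[0,1]$-valued functions approximate any admissible $\varphi$ in the norm $\mathbb E[(1+X+\Lambda)|\cdot|]$. The mean can be restored to $\alpha$ by mixing with $0$, or with a fixed function of the same kind whose mean exceeds $\alpha$.

Choose such a $\varphi$ for which $w=\mathbb E[X\varphi]$ and $d=\mathbb E[\Lambda(1-\varphi)]$ satisfy $2\sqrt{wd}<(2+\varepsilon)\sqrt\gamma$. Put $p=\sqrt{w/(d\ell)}$, and take $\theta\equiv p$ and $V=\mathcal C$.

The pairs $(x_s,z_s)=(pY_s,Z_s/(p\ell))$ are i.i.d. and converge in distribution to $(X,\Lambda)$ by Lemma 1(c). Since $\mathbb Ez_s=1=\mathbb E\Lambda$, the variables $z_s$ are uniformly integrable. Mark each student independently with probability $\varphi(x_s,z_s)$. By the law of large numbers, with probability tending to one, $\alpha n+o(n)$ students are marked and
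$$\sum_{s\text{ marked}}x_s=wn+o(n),\qquad\sum_{s\text{ unmarked}}z_s=dn+o(n).\tag{4}$$

Fix a compact set $K\subset(0,\infty)^2$ that contains the support of $\varphi$ and whose interior contains $(X,\Lambda)$ with probability greater than $\alpha$. Mark or unmark $o(n)$ students with $(x_s,z_s)\in K$, in index order, so that exactly $q_r$ are marked. This preserves (4), and every marked student has $Z_s\ge1$.

Give each marked student a room at the first top college that she passes. Give every other student her best option without a room, which may be $\emptyset$.

We check the college quotas. The law of a student's preferences and scores is invariant under relabeling the colleges, and relabeling does not change $(x_s,z_s)$. Conditional on all these pairs and on the marks, the students' colleges are therefore independent. Each equals a given college with probability at most $1/k$.

Since $\beta<1$, we have $q\ge(1+\eta)n/k$ for some fixed $\eta\in(0,1)$ and all large $n$. By the Chernoff bound, some quota is exceeded with probability at most $ke^{-\eta^2n/(3k)}\to0$.

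A marked student prefers exactly $Y_s$ bundles to her own. An unmarked student prefers only rooms at her top colleges. By Observation 1, she blocks at such a college only if she outranks a holder there, which requires that she passes it. By (4),
$$B\le(w+o(1))\frac np+(d+o(1))\,np\ell=\bigl(2\sqrt{wd}+o(1)\bigr)n\sqrt\ell.\qquad∎$$

### A.3 Worst-Case Markets

*Proof of Theorem 4.* We offer rooms only at a small set $O$ of colleges. Put
$$h=\int_0^\infty(\alpha-1+e^{-x})^+\,dx=\alpha+(1-\alpha)\ln(1-\alpha),\qquad p=\sqrt{\frac{h}{(1-\alpha)\ell}}.$$
Fix $\bar x$ with $1-e^{-\bar x}>\alpha$. Take an integer $I$ so large that $\eta=\bar x/I$ satisfies $1-e^{-\bar x}-\eta\ge\alpha$. For $1\le i\le I$, let $j_i=\lceil i\eta/p\rceil$, which is at most $\ell$ when $\ell$ is large.

Let $f_i(O)$ be the fraction of students who have a member of $O$ among their first $j_i$ top colleges. Put $\delta=\eta^2/(4I)$. Starting from the empty set, add colleges as long as one of them raises some $f_i$ by more than $\delta$. The resulting set $O_0$ has at most $I/\delta$ members.

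Form $O$ from $O_0$ by adding every other college independently with probability $p$. Then $\mathbb Ef_i(O)\ge1-(1-p)^{j_i}\ge1-e^{-i\eta}$.

The Efron–Stein inequality (see Boucheron et al., 2013) states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_c\mathbb E(f-g_c)^2$ whenever $g_c$ does not depend on the $c$-th variable. Hence
$$\operatorname{Var}f_i(O)\le\mathbb E\sum_{c\notin O_0}\bigl(f_i(O)-f_i(O\setminus\{c\})\bigr)^2\le\delta.$$
For the last step, each difference is at most $\delta$, because marginal coverage decreases as the set grows. The differences sum to at most $1$, because each student contributes to at most one of them.

By Chebyshev's inequality, with probability at least $3/4$,
$$f_i(O)\ge1-e^{-i\eta}-\eta\qquad\text{for all }i.\tag{5}$$

Let $Z_s$ be the number of top colleges of $s$ in $O$. Then $\mathbb E(Z_s-p\ell)^+\le|O_0|+\sqrt{p\ell}$. By Markov's inequality, with probability at least $1/2$,
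$$\sum_s(Z_s-p\ell)^+\le2n\bigl(I/\delta+\sqrt{p\ell}\bigr).\tag{6}$$
Fix a set $O$ that satisfies (5) and (6).

Let $Y_s$ be the number of top colleges of $s$ that precede her first one in $O$, with $Y_s=\ell$ if there is none. Select the $\alpha n$ students with the smallest $Y_s$. Since $f_I(O)\ge\alpha$, each of them has a top college in $O$ and satisfies $pY_s<\bar x$. Give each a room at her first such college, and give everyone else her best option without a room. All quotas are respected.

Let $F(x)$ be the fraction of all students with $pY_s\le x$. Applying (5) with $i=\lfloor x/\eta\rfloor$ gives $F(x)\ge1-e^{-x}-2\eta$ on $[\eta,\bar x]$. The same inequality is trivial for $x<\eta$. Therefore
$$\frac pn\sum_{s\text{ a holder}}Y_s=\int_0^{\bar x}(\alpha-F(x))^+\,dx\le h+2\eta\bar x.$$

A holder has at most $Y_s$ blocking contracts. By Observation 1, any other student has at most $Z_s$. Using (6),
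$$\frac{B^*}{n}\le\frac{h+2\eta\bar x}{p}+(1-\alpha)p\ell+2\bigl(I/\delta+\sqrt{p\ell}\bigr).$$
We have $h/p=(1-\alpha)p\ell=\sqrt{\gamma_\alpha\ell}$. Taking first $I$ and then $\ell_0$ large enough proves the theorem. ∎

*Proof of Proposition 2.* Take $m$ students, $m$ colleges with one seat each, and $m/2$ rooms shared by all colleges. Every student lists exactly the $m$ bundles with a room. Draw independent uniform numbers $u_{sc}$. Students prefer colleges with *smaller* $u_{sc}$, and colleges prefer students with *larger* $u_{sc}$.

Fix $\eta\in(0,1/4)$. For a set $V$ of $m/2$ colleges, call $s$ *atypical for $V$* if, for some $t\in[0,1]$,
$$\bigl|\,|\{c\in V:u_{sc}<t\}|-tm/2\,\bigr|>\eta m.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ i.i.d. samples deviates anywhere by more than $x$ with probability at most $2e^{-2Nx^2}$. So students are atypical for $V$ independently, each with probability at most $2e^{-4\eta^2m}$.

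The probability that some $V$ has at least $\eta m$ atypical students is then at most $4^m(2e^{-4\eta^2m})^{\eta m}\to0$. The same holds with students and colleges exchanged. Fix an outcome in which neither event occurs and all the numbers $u_{sc}$ are distinct.

If a matching places fewer than $m/2$ students, a room is free. Every unmatched student then waste-blocks with every vacant college, which gives more than $m^2/4$ blocking contracts.

Otherwise, exactly $m/2$ students are unmatched and $m/2$ colleges are vacant. In at least $m/2-2\eta m$ matched pairs $(s,c)$, the student is typical for the vacant colleges and the college is typical for the unmatched students.

For such a pair, put $t=u_{sc}$. Student $s$ seat-blocks with at least $tm/2-\eta m$ vacant colleges. At least $(1-t)m/2-\eta m$ unmatched students directly envy her. Different pairs give different contracts, so $B\ge(1/2-2\eta)^2m^2$. Taking $\eta$ small completes the proof. ∎

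*Proof of Corollary 2.* Proposition 1 and Theorem 1 give the upper bound. By Example 1, the supremum is at least $1/2$, so it suffices to prove the lower bounds $\Omega(\sqrt L)$ and $\Omega(\rho)$ for large $L$ and large $\rho$, respectively.

For large $L$, take $k=\lfloor L\rfloor$, $n=2k^2$, $q_r=n/2$ and $q=n$. Let each student list the $k$ bundles with a room in uniformly random order, and nothing else. Let priorities be independent and uniform. There is one application per seat, and Corollary 1 gives $B^*/n=\Omega(\sqrt L)$ with high probability.

For large $\rho$, Proposition 2 with $m=2\lfloor\rho/2\rfloor\le L$ gives $B^*/n=\Omega(\rho)$. ∎

## Appendix B: Related Literature

The conflict between envy and waste under regional caps was identified by Kamada and Kojima (2017). Much subsequent work keeps one of the two requirements exactly. Goto et al. (2017) keep non-wastefulness, while Aziz et al. (2024) keep fairness. GSLM study both options under RRC. Cho et al. (2024) relax fairness by limiting the number of peers whom a student may envy.

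The closest work in spirit is by Wakasugi et al. (2026), who relax both requirements under hereditary constraints and determine which relaxations are compatible. Their waste condition concerns the number of objections to each unmet claim. As they point out, it does not directly bound the number of claims, which is the quantity that we count.

Counting blocking pairs is a standard measure of instability (Abraham et al., 2006; Eriksson and Häggström, 2008), and Glitzner and Manlove (2026) study its per-agent version. These papers do not consider shared resources. Nguyen and Vohra (2018) and Csáji (2025) restore stability by changing capacities, which we leave untouched. Che and Tercieux (2019) relax both efficiency and stability in large unconstrained markets. The product form of Theorem 3 recalls Pittel's (1992) hyperbola law for the two sides' total ranks in random stable marriages.

Several of our tools come from elsewhere. Choosing few bundles so that most students rank one of them highly is an instance of Chamberlin–Courant committee selection. Greedy covering of the top positions appears in Skowron et al. (2015), and Munagala et al. (2021) analyze greedy and random committees. GT and Theorem 4 adapt these ideas, with direct envy as the cost of a committee member. Removing elements of large marginal value before sampling is a device from multi-objective submodular optimization (Chekuri et al., 2010). Definition 3 is an ordinal version of the common-plus-idiosyncratic model used by Lee (2017) and by Che and Tercieux (2019).
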